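# The Smoothed Complexity of Socially Fair $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-Lloyd is the variant of Lloyd's $k$-means heuristic that minimizes the largest average cost of a demographic group. In experiments it converges as quickly as Lloyd's algorithm, but its only known running-time guarantee is finite termination. We prove that for two groups it has polynomial smoothed complexity, for every number of clusters and every dimension. The same holds for any fixed number of groups as long as each cluster meets each group, and it holds without this condition after a small regularization. When the number $m$ of groups grows, the guarantee fails. We construct $O(m)$ points in $[0,1]$ on which Fair-Lloyd takes $2^{\Omega(m)}$ iterations under every perturbation of size at most $c/m$. Lloyd's algorithm has no such instance.

## 1 Introduction

Lloyd's algorithm [9] alternates between sending points to their nearest centers and moving centers to the means of their clusters. It can take exponentially many iterations [16], yet it is fast in practice. The accepted explanation comes from smoothed analysis [14]: after a slight random perturbation of any input, the number of iterations is polynomial [2].

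Ghadiri, Samadi and Vempala [6] observed that Lloyd's algorithm can serve some demographic groups much worse than others. They proposed to minimize the largest average cost of a group, and changed the center update accordingly. Their case for the resulting algorithm, *Fair-Lloyd*, is that it is about as efficient as the original. They show that one iteration is cheap. For the number of iterations they give experiments, together with the observation that there are finitely many partitions.

The analysis of Lloyd's algorithm does not carry over. A fair center is a weighted mean whose weights depend on all the clusters and change at every step. The weight of a group can be exponentially small, so points can change clusters while the objective barely moves.

> *Does Lloyd's algorithm keep its polynomial smoothed running time when it is made socially fair?*

### 1.1 Our results

The answer depends on the number of groups. Let $n$ points of $[0,1]^d$ be perturbed by Gaussian noise of standard deviation $\sigma$.

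**Two groups.** With probability $1-\delta$, Fair-Lloyd stops within $(nd/\sigma\delta)^{O(1)}$ iterations from every initialization (Theorem 1). The exponent is an absolute constant, independent of $k$ and $d$.

**A fixed number of groups.** The same bound, with an exponent depending on $m$, holds while every cluster meets every group (Theorem 2). This is the setting in which the group means used in [6] are all defined. The condition can be dropped if a small multiple of the total cost is added to the objective (Corollary 1).

**Many groups.** There are instances on the line with $n=\Theta(m)$ on which Fair-Lloyd takes $2^{\Omega(n)}$ iterations, however each point is moved by up to $c/n$ (Theorem 3). Its smoothed complexity is therefore exponential in general.

### 1.2 Fair-Lloyd: Algorithm and Model

The points $x_1,\dots,x_n\in\mathbb R^d$ are divided into nonempty groups $A_1,\dots,A_m$. For centers $C=(c_1,\dots,c_k)$, $k\le n$, and a partition $\pi:[n]\to[k]$, let

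$$f_j(C,\pi)=\frac1{|A_j|}\sum_{p\in A_j}\|x_p-c_{\pi(p)}\|^2,\qquad \Phi(\pi)=\min_C\max_j f_j(C,\pi).$$

A minimizer $C$ is *fair* for $\pi$. A partition is *mixed* if each of its clusters meets every group.

> **Algorithm 1 (Fair-Lloyd [6]).** Start from distinct centers $C^0$. For $t=1,2,\dots$:
>
> 1. Let $\pi_t$ send each point to a nearest center of $C^{t-1}$. Delete empty clusters.
> 2. Let $C^t$ be fair for $\pi_t$, with each center in the convex hull of the means of the groups present in its cluster.
>
> Stop when $\Phi_t:=\Phi(\pi_t)$ fails to decrease.

Step 2 is solved exactly. At termination, $C^{t-1}$ is fair for its own nearest-center partition. For mixed partitions the fair centers are unique, so the stopping rule says that the centers no longer move. In general, centers that do not affect the objective could keep moving, and we do not count such steps. A run thus has $\Phi_1>\dots>\Phi_T$, and no partition repeats.

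In the smoothed model, an adversary chooses the groups and $n$ points of $[0,1]^d$. Each point then receives independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma\le1$. The initial centers and the tie-breaking may depend on the perturbed points.

### 1.3 Related Work

**Smoothed analysis of Lloyd's algorithm.** Arthur and Vassilvitskii [3] gave a bound polynomial in $n^k$. Manthey and Röglin [11] improved it, and proved a polynomial bound on the line. Arthur, Manthey and Röglin [2] settled the general case. We borrow several ideas from [2]: a union bound over the moving points only, estimating a center from those points, nets for clusters that gain as much as they lose, and the use of hyperplanes to separate centers. The new ingredients handle weights that are chosen adaptively and at exponentially many scales.

**Lower bounds.** Superpolynomial smoothed lower bounds are known for policy iteration [5] and for 3-FLIP in Local Max-Cut [12]. Our threshold network adapts the Max-Cut counter of Michel and Scott [12], which simplifies one of Monien and Tscheuschner [13]. Its realization by a clustering instance is new.

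**Fairness.** The socially fair objective was introduced in [6] and independently in [1]. Later theory concerns its approximability [7, 8, 10]. We know of no earlier smoothed upper or lower bound for Fair-Lloyd.

## 2 A Polynomial Bound for Two Groups

In Sections 2 and 3, $m$ is fixed and constants may depend on it. The tools through Lemma 5 are stated for general $m$.

Let $N\ge10nd/\sigma$ be sufficiently large. We write $a\lesssim b$ for $a\le N^{O(1)}b$, where the exponent does not depend on the accuracy parameters being chosen. An event is *likely* if it has probability $1-O(1/N)$. We use a constant number of likely events, so $N=O(nd/\sigma\delta)$ gives failure probability $\delta$.

### 2.1 Structure of Fair Centers after Perturbation

We start with the optimality condition for Step 2; see [6, Section 3].

**Fact 1.** *$C$ is fair for $\pi$ if and only if there are multipliers $\gamma_j\ge0$, summing to one and positive only for groups of maximum cost, such that the weights $w_j=\gamma_j/|A_j|$ satisfy*

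$$\sum_j w_j\sum_{p\in A_j,\ \pi(p)=i}(x_p-c_i)=0\quad\text{for every cluster } i.\tag{1}$$

Let $W_i$ be the total weight of cluster $i$. Then $\sum_j\gamma_jf_j(C',\pi)=\Phi(\pi)+\sum_iW_i\|c_i'-c_i\|^2$ for every $C'$. Fix multipliers $\gamma^t$ for each iteration. Reassignment raises no group's cost, so

$$D_t:=\Phi_{t-1}-\Phi_t\ \ge\ \sum_iW_i^t\|c_i^t-c_i^{t-1}\|^2.\tag{2}$$

A cluster that meets every group has $W_i\ge1/n$.

**Lemma 1.** *For some $\rho=N^{-O(1)}$, it is likely that all $\|x_p\|\le N$ and that, in every run, the centers of each $C^t$ with $t\ge1$ are pairwise at least $\rho$ apart.*

*Proof.* The norm bound follows from Markov's inequality. Put $\theta=\sqrt\rho$. If $\rho$ is a small enough power of $1/N$, two further events are likely.

(a) *No hyperplane has $4d$ points within distance $n\theta$.* A net of $(N^{O(1)}/\theta)^{d+1}$ hyperplanes suffices, and each fails with probability at most $(N^{O(1)}\theta)^{4d}$.

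(b) *Let $B_0,\dots,B_r$ be disjoint nonempty sets with fewer than $4d$ points in total, where $1\le r\le\min(d,2m-1)$. Then the mean of $B_0$ is farther than $N^2\theta$ from the affine hull of the other means.* The hull has codimension at least $d-r+1\ge d/2m$. So each of the $N^{O(d)}$ choices fails with probability at most $(N^{O(1)}\theta)^{d/2m}$.

Consider the first time at which two centers satisfy $\|c-c'\|<\rho$. Their clusters lie on opposite sides of the bisector $H$ of the previous centers. Split both clusters by group into at most $2m$ blocks with means $\mu_B$. Then $c-c'=\sum_B\pm\lambda_B\mu_B$, with convex coefficients on each side, and $\sum_B\lambda_B\operatorname{dist}(\mu_B,H)<\rho$.

Call a block heavy if $\lambda_B\ge\theta$. Its mean is within $\theta$ of $H$ and its points are within $n\theta$. By (a), the heavy blocks hold fewer than $4d$ points.

If at least $d+1$ blocks are heavy, the projections of $d+1$ of their means onto $H$ are affinely dependent. One of these means is then within $(d+1)\theta$ of the affine hull of the others, contradicting (b).

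Otherwise, let $\mu_0,\mu_1$ be the means with the largest coefficient on each side. Both coefficients are at least $1/m$. Drop the light blocks from $c-c'=\sum_B\pm\lambda_B(\mu_B-\mu_1)$. This shows that $\mu_0$ is within $O(N\theta)$ of the affine hull of the other heavy means, again contradicting (b). ∎

Call a set of centers *admissible* if its norms are at most $N$ and its pairwise distances are at least $\rho$.

For a set $R$ of groups, let $\Phi^R(\pi)=\min_C\max_{j\in R}f_j(C,\pi)$. This value depends only on how $\pi$ assigns the groups in $R$.

**Lemma 2.** *The following is likely. Let $\emptyset\ne R\subsetneq[m]$, and suppose that $m=2$ or $\pi$ is mixed. Put $h=\Phi(\pi)-\Phi^R(\pi)$ and $s=\sum_{j\notin R}\gamma_j$. Then $h\lesssim s^2$, and either $h=0$ or $h\ge2^{-N^2}$.*

*Proof.* Let $C$ be the centers of Step 2, and let $C^R$ attain $\Phi^R$. For a cluster that misses $R$, which requires $m=2$, place the center of $C^R$ at the cluster mean, as in $C$. Every other cluster meets every group of $R$. Strong convexity therefore gives $\|C-C^R\|^2\le nh$. Hence $Q_j:=f_j(C^R,\pi)\le\Phi(\pi)+N^{O(1)}\sqrt h$, and

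$$\Phi(\pi)\le\sum_j\gamma_jQ_j\le(1-s)\Phi^R+s\big(\Phi(\pi)+N^{O(1)}\sqrt h\big).$$

So $(1-s)h\lesssim s\sqrt h$. Since $h\lesssim1$, this yields $h\lesssim s^2$.

If $0<h<2^{-N^2}$, then some $j\notin R$ has $0<Q_j-\Phi^R\lesssim2^{-N^2/2}$. Condition on the groups in $R$, which fixes $\Phi^R$. Either $Q_j$ vanishes identically, or it is a quadratic in some coordinate of some point with leading coefficient at least $1/2n$. The event thus has probability $\lesssim2^{-N^2/4}$. Take a union bound over $\pi$, $R$ and $j$. ∎

### 2.2 Tied Points Do Not Balance

Suppose two partitions have nearly the same centers and weights. The points on which they differ are nearly tied between two centers. Subtracting the two copies of (1) leaves an almost vanishing sum over those points. We show that perturbation rules this out.

**Definition 1.** A *relation* is a nonzero matrix $a=(a_{pi})$, indexed by points and clusters, in which each nonzero row has two or three nonzero entries. Point $p$ *touches* cluster $i$ if $a_{pi}\ne0$. Let $E(a)$ be the set of nonzero rows, and let $|a|=|E(a)|$. The relation has *resolution* $\eta$ if its nonzero entries take at most $\max(m,3)$ absolute values, all in $[\eta,1]$.

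Given centers $C$, the *residual* at $i$ is $\operatorname{res}_i(a)=\sum_pa_{pi}(x_p-c_i)$. The relation is *$\theta$-tied* if $\big|\|x_p-c_i\|^2-\|x_p-c_j\|^2\big|\le\theta$ whenever $p$ touches both $i$ and $j$.

The next lemma supplies linearly many independent ties.

**Lemma 3.** *Let $a$ have resolution $\eta$ and size $e$. Declare some clusters free, each touched by at least two points and having $b_i=\sum_pa_{pi}\ne0$. Let $v_i\in\mathbb R^{E(a)}$ be column $i$ divided by $b_i$ if $i$ is free, and zero otherwise. Let $V$ be a subspace of dimension less than $e/32$. Then for some $p$ touching distinct clusters $i,j$, the vector*

$$\zeta_{pij}=2\cdot\mathbf 1_p-v_i-v_j$$

*is at distance at least $\Delta=\eta/N^3$ from $V$.*

*Proof.* Suppose not. Call a point *plain* if it touches exactly two clusters, both free and both touched by exactly two points.

Assume first that at least $e/2$ points are plain. Let $p$ be plain, with clusters $i,j$ whose other points are $q,r$. If $q\ne r$, then $\zeta_{pij}$ has an entry of magnitude at least $\eta/2$ at $q$. If $q=r$, then $\zeta_{pij}-\zeta_{qij}=2(\mathbf 1_p-\mathbf 1_q)$. Either way, some unit vector supported on $\{p,q,r\}$ is within $1/2$ of $V$. A point lies in at most four of these supports, so at least $e/24$ of them are pairwise disjoint. Therefore $\dim V\ge\frac34\cdot\frac e{24}=\frac e{32}$, a contradiction.

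Now assume that fewer than $e/2$ points are plain. If $p$ touches three clusters $i,j,l$, then $v_i-v_j=\zeta_{pjl}-\zeta_{pil}$ is within $2\Delta$ of $V$. Merge all such triples of clusters into classes. Let $V'$ be spanned by one $v_i$ from each class that contains only free clusters. Every $v_i$ is within $2n\Delta$ of $V+V'$. So every $\mathbf 1_p$ is within $3n\Delta<1/\sqrt e$ of $V+V'$, which must then be the whole space.

Let each class of free clusters divide one unit equally among the points that touch it. Every point receives at most $1$, and a point that is not plain receives at most $\frac12+\frac13$. So $\dim V'\le11e/12$ and $\dim V\ge e/12$, a contradiction. ∎

**Lemma 4.** *Let $\kappa=10^{-4}$ and $\theta\le(\eta/N)^{K_0}$, for a large constant $K_0$. Fix a relation $a$ of resolution $\eta$, a set $Z$ of clusters, and positions $z_i$ for $i\in Z$. The following event has probability at most $\theta^{\kappa|a|}$: the points of $E(a)$ have norm at most $N$, and there is an admissible $C$ for which*

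- *$a$ is $\theta$-tied,*
- *$\|\operatorname{res}_i(a)\|\le\theta$ for $i\notin Z$, and*
- *$\|c_i-z_i\|\le\theta$ for $i\in Z$.*

*Proof.* Put $e=|a|$ and ignore untouched clusters. If some $i\notin Z$ is touched by a single point $p$, then $\|x_p-c_i\|\le\theta/\eta$. The tie puts a second center within $\theta/\eta+\sqrt\theta$ of $x_p$, which violates admissibility. So assume this does not happen.

Call $i\notin Z$ *null* if $|b_i|\le\sqrt\theta$, and free otherwise. Let $\nu$ be the number of null clusters. We give two bounds.

*First bound.* A null cluster has $\|\sum_pa_{pi}x_p\|\le2N\sqrt\theta$. Repeatedly pick a null cluster and a point touching it, and discard all clusters which that point touches. This picks at least $\nu/3$ clusters, each with a point that touches no later one. Expose these points in reverse order. The probability is at most $(4N\sqrt\theta/\eta\sigma)^{d\nu/3}\le\theta^{d\nu/15}$.

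*Second bound.* Choose positions $\hat c_i$ for the null clusters from a $\sqrt\theta$-net, in at most $\theta^{-d\nu}$ ways. Put $\hat c_i=z_i$ on $Z$, and $\hat c_i=\sum_pa_{pi}x_p/b_i$ for free $i$. For the right choice, $\|c_i-\hat c_i\|\le\sqrt\theta$ for all $i$. For $p$ touching $i\ne j$, let $X=2x_p-\hat c_i-\hat c_j$ and $Y=\hat c_j-\hat c_i$. The event implies

$$\|X\|\le5N,\qquad\|Y\|\ge\rho/2,\qquad|\langle X,Y\rangle|\lesssim\sqrt\theta.\tag{3}$$

Both $X$ and $Y$ are affine in the points with scalar coefficients, and the coefficient vector of $X$ is $\zeta_{pij}$. Start with $V=0$. Pick $(p,i,j)$ by Lemma 3, add the coefficient vectors of $X$ and $Y$ to $V$, and repeat. This lasts at least $e/64$ rounds.

In one round, condition on $\sum_pu_px_p$ for all $u\in V$. This fixes the earlier pairs. Now $X$ is a spherical Gaussian with standard deviation at least $\sigma\Delta$. Also $Y=\lambda X+Y'$, where $\lambda$ is a fixed scalar and $Y'$ is independent of $X$.

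Fix $Y'$ and restrict $\langle X,Y\rangle=\lambda\|X\|^2+\langle X,Y'\rangle$ to lines parallel to $Y'$, or to any fixed direction if $Y'=0$. If $|\lambda|\ge\rho/100N$, this is a quadratic with leading coefficient $\lambda$. Otherwise (3) forces $\|Y'\|\ge0.45\rho$, and the derivative is at least $\rho/4$ wherever $\|X\|\le5N$. In both cases (3) confines $X$ to a set of length $\lesssim\theta^{1/4}$ on each line. Its conditional probability is $\lesssim\theta^{1/4}/\eta$, hence at most $\theta^{1/5}$.

The second bound is therefore $\theta^{e/320-d\nu}$. Finally, $\max(d\nu/15,\ e/320-d\nu)\ge e/5120$. ∎

**Proposition 1.** *There are constants $K_1,e_0$ such that, with $\varphi(\eta)=(\eta/N)^{K_1}$, the following is likely for each fixed $\eta\in(0,1]$. Let $C$ be admissible, let $a$ be a $\varphi(\eta)$-tied relation of resolution $\eta$, and let $Z=\{i:\|\operatorname{res}_i(a)\|>\varphi(\eta)\}$.*

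*(a) If $\eta=1$ or $|a|\ge e_0$, then $Z\ne\emptyset$.*

*(b) Let $|a|\ge e_0$, and let $a'$ be a relation of resolution $1$ with $E(a')\cap E(a)=\emptyset$. If every $i\in Z$ is touched in $a'$ and has $\|\operatorname{res}_i(a')\|\le\varphi(\eta)$, then $|a'|>2|a|$.*

*Proof.* Let $\theta=(\eta/N)^{K'}$ and $\varphi=\varphi(\eta)$. Choose $K'$, then $K_1$, then $e_0$ sufficiently large. We bound the probability of a counterexample with $|a|=e$.

Round the absolute values of the entries to a $\varphi$-net of $[\eta,1]$. The residuals outside $Z$ stay below $\theta$. The values can be chosen in one way if $\eta=1$, and in at most $(2/\varphi)^{\max(m,3)}\le\theta^{-\kappa e/4}$ ways if $e\ge e_0$. The rest of $a$, the set $Z$, and a relation $a'$ of size at most $2e$ can be chosen in $N^{O(e)}\le\theta^{-\kappa e/4}$ ways.

For (b) we also need positions for the centers in $Z$. Let $K=48/\kappa$. It is likely that no nonempty signed sum of at most $Kd$ distinct points has norm at most $\varphi$, since the failure probability is at most $(2n+1)^{Kd}(2\varphi/\sigma)^d$.

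Take $i\in Z$. If column $i$ of $a'$ has nonzero sum, then $c_i$ is within $\varphi$ of $\sum_pa'_{pi}x_p/\sum_pa'_{pi}$. Otherwise $\operatorname{res}_i(a')$ is a signed sum of points, so more than $Kd$ points touch $i$ in $a'$. There are at most $6e/Kd$ such clusters. Their centers can be chosen from a $\theta$-net in at most $\theta^{-12e/K}=\theta^{-\kappa e/4}$ ways.

Condition on the points of $E(a')$ and apply Lemma 4. For (a), apply it with $Z=\emptyset$. The total failure probability is $O(\sum_e\theta^{\kappa e/4})+O(1/N)=O(1/N)$. ∎

### 2.3 Counting Iterations via Windows

From now on the likely events are assumed, and the argument is deterministic.

**Definition 2.** An *$\varepsilon$-window* is an interval of times $t\ge2$ in which no cluster is deleted and $\sum_t\|C^t-C^{t-1}\|\le\varepsilon$.

In a window, fix one of its center sets $C$, and measure ties and residuals at $C$. Let $[\pi]_j$ be the $0/1$ matrix that records how $\pi$ assigns $A_j$. Put

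$$g_i^j(\pi)=\sum_{p\in A_j,\ \pi(p)=i}(x_p-c_i).$$

A relation is $N^{O(1)}\varepsilon$-tied if each point touches only clusters that it occupies at some time in the window. All relations below are of this kind. By (1),

$$\Big\|\sum_jw_j^t\,g_i^j(\pi_t)\Big\|\lesssim\varepsilon.\tag{4}$$

We often *cut* an interval as follows. Suppose nonnegative numbers on it have sum $S$. Remove the at most $S/\varepsilon$ times at which the partial sum reaches a new multiple of $\varepsilon$. Each remaining interval has sum at most $\varepsilon$.

**Lemma 5.** *Let $\Phi',\Phi''\in[0,4N^2]$ and $H(x)=\max\big(2^{-N^2},\min(|x-\Phi'|,|x-\Phi''|)\big)$, and let $\varepsilon\le1$. From any interval of $L$ times one can remove $\lesssim\sqrt L/\varepsilon$ times so that every remaining interval $J$ satisfies*

$$\sum_{t\in J}\sqrt{D_t}\le\varepsilon\min_{t\in J}\sqrt{H(\Phi_t)}.$$

*Proof.* Divide $[0,4N^2]$ dyadically around $\Phi'$ and $\Phi''$ into $O(N^2)$ segments, each no longer than the minimum $h$ of $H$ on it. Remove the times at which $\Phi_t$ enters a new segment. Within a segment $\sum D_t\le h$, so $\sum\sqrt{D_t/h}\le\sqrt L$. Now cut. ∎

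For the rest of Section 2 there are two groups, $A$ and $B$.

**Lemma 6.** *$\sum_{t=2}^T\|C^t-C^{t-1}\|\lesssim T^{3/4}$, where each norm is over the surviving clusters.*

*Proof.* By (2), the center of a cluster containing both groups moves by $\lesssim\sqrt{D_t}$. These moves raise $f_A+f_B$ by $\lesssim\sqrt{D_t}$. Any other center moves to its cluster mean, which lowers $f_A+f_B$ by at least $\|c_i^t-c_i^{t-1}\|^2/n$. Summing over $t$ gives $\sum_t\|C^t-C^{t-1}\|^2\lesssim1+\sum_t\sqrt{D_t}\lesssim\sqrt T$. Apply Cauchy–Schwarz. ∎

Let $\Lambda=N^{O(1)}$ exceed all the factors hidden in $\lesssim$ below. Set

$$\eta_1=\varphi(1)/\Lambda^2,\qquad\eta_2=\varphi(\eta_1)/\Lambda^2,\qquad\varepsilon=\varphi(\eta_2/n)/\Lambda^2.$$

We use Proposition 1 at resolutions $1$, $\eta_1$ and $\eta_2/n$. A time has *type $A$* if $\gamma_B^t<\eta_2$, and *type $B$* if $\gamma_A^t<\eta_2$. Otherwise it is *interior*.

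**Lemma 7.** *An $\varepsilon$-window has $N^{O(1)}$ interior times. All its times of type $A$ assign $A$ in the same way $\pi^A$, and $\|g_i^A(\pi^A)\|\lesssim\eta_2$ for all $i$. The same holds for $B$, with an assignment $\pi^B$.*

*Proof.* Divide the interior times into $N^{O(1)}$ classes in which the multipliers differ by at most $\varepsilon$. For $t\ne t'$ in one class, consider $\sum_jw_j^t([\pi_t]_j-[\pi_{t'}]_j)$. This relation has resolution $\eta_2/n$, and its residuals are $\lesssim\varepsilon$ by (4). By Proposition 1(a), the two partitions differ on fewer than $e_0$ points. So a class has at most $(nk)^{e_0}$ times.

At a time of type $A$, (4) gives $\|g_i^A(\pi_t)\|\lesssim\eta_2$. For two such times, Proposition 1(a) at resolution $1$ forces $[\pi_t]_A-[\pi_{t'}]_A=0$. ∎

### 2.4 When One Group Has Almost No Weight

Apply Lemma 5 to the window, with $\Phi'=\Phi^{\{A\}}(\pi^A)$ and $\Phi''=\Phi^{\{B\}}(\pi^B)$. Use $0$ for a type that does not occur. Also remove the interior times, the at most two times with $\Phi_t\in\{\Phi',\Phi''\}$, and the at most one time at which $\pi_t$ agrees with both $\pi^A$ and $\pi^B$. Call the remaining intervals *calm*.

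**Lemma 8.** *A calm interval $J$ has length $N^{O(1)}$.*

*Proof.* Let $I_A$ and $I_B$ be the sets of clusters used by $\pi^A$ and $\pi^B$. By (2), a step $t$ of type $A$ moves each center in $I_A$ by $\lesssim\sqrt{D_t}$. The same holds for type $B$ and $I_B$. We treat type $A$; type $B$ is symmetric.

For $t\in J$ of type $A$, let $\lambda_t=w_B^t/w_A^t\le1$ and $h_t=\Phi_t-\Phi'$. Lemma 2 gives $2^{-N^2}\le H(\Phi_t)\le h_t\lesssim\lambda_t^2$. Hence

$$\sum_{u\in J}\sqrt{D_u}\le\varepsilon\sqrt{h_t}\lesssim\varepsilon\lambda_t.\tag{5}$$

In particular, any two of the values $h_t$ are within a factor of two.

Let $n_i$ and $\mu_i$ be the number and the mean of the points that $\pi^A$ puts in cluster $i$. Equation (1) gives

$$\big\|\lambda_tg_i^B(\pi_t)-n_i(c_i^t-\mu_i)\big\|\lesssim\varepsilon\lambda_t,\tag{6}$$

where the second term is absent if $i\notin I_A$. For times $t,t'$ of type $A$ with $r=\lambda_{t'}/\lambda_t\le1$, it follows that

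$$\|g_i^B(\pi_t)-r\,g_i^B(\pi_{t'})\|\lesssim\varepsilon\quad\text{if } i\notin I_A\text{ or }\|c_i^t-c_i^{t'}\|\lesssim\varepsilon\lambda_t.\tag{7}$$

Call a maximal block of consecutive times of one type a *phase*.

*Phases are short.* If $t,t'$ lie in one phase, then (5) shows that (7) applies to every cluster. If also $1-r\le\varepsilon$, then $[\pi_t]_B-[\pi_{t'}]_B$ has residuals $\lesssim\varepsilon$. It vanishes by Proposition 1(a), so $t=t'$. Since $\log\lambda_t$ ranges over an interval of length $O(N^2)$, a phase has length $O(N^2/\varepsilon)$.

*Distances double backwards in time.* Let $\operatorname{dist}$ count the points on which two partitions differ. Take $t,t'$ of type $A$, outside the first phase, with $r\le1$ and $\operatorname{dist}(\pi_t,\pi_{t'})\ge e_0$. Let $\tau,\tau'$ be the last times of the phases just before theirs. We claim that

$$\operatorname{dist}(\pi_\tau,\pi_{\tau'})>2\operatorname{dist}(\pi_t,\pi_{t'}).\tag{8}$$

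At times $\tau$ and $\tau'$, a cluster in $I_A\setminus I_B$ holds only points of $A$, so its center is its mean. Let $Z_0$ consist of those clusters in $I_A\setminus I_B$ whose members differ at these two times. Put $a'=[\pi_\tau]_A-[\pi_{\tau'}]_A$. Every $i\in Z_0$ is touched in $a'$ and has $\|\operatorname{res}_i(a')\|\lesssim\varepsilon$.

A center in $I_A\cap I_B$ moves by $\lesssim\sqrt{D_u}$ in every step $u$. A center in $I_A\setminus(I_B\cup Z_0)$ has $c_i^\tau=c_i^{\tau'}$, and the steps from $\tau$ to $t$ and from $\tau'$ to $t'$ have type $A$. So, by (5), the bound (7) holds for all $i\notin Z_0$.

Next we show that $r\ge\eta_1$. The relation $[\pi_t]_B-[\pi^B]_B$ is nonzero. By Proposition 1(a) and Lemma 7, some cluster has $\|g_i^B(\pi_t)\|\ge\varphi(1)/2$. Group $A$ has maximum cost at time $t$, so $h_t=\sum_in_i\|c_i^t-\mu_i\|^2/|A|$. Now (6) gives $\varphi(1)\lambda_t\lesssim\sqrt{h_t}\le\sqrt{2h_{t'}}\lesssim\lambda_{t'}$, as required.

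If $1-r<\eta_1$, let $a=[\pi_t]_B-[\pi_{t'}]_B$. It has resolution $1$, and its residuals outside $Z_0$ are $\lesssim\eta_1$. Otherwise let

$$a=[\pi_t]_B-r[\pi_{t'}]_B-(1-r)[\pi^B]_B.$$

Its rows sum to zero, and its nonzero entries have absolute value $1$, $r$ or $1-r$. So it is a relation of resolution $\eta_1$. Its residuals outside $Z_0$ are $\lesssim\eta_2$, by (7) and Lemma 7.

In both cases $|a|\ge\operatorname{dist}(\pi_t,\pi_{t'})$, $E(a)\subseteq B$ and $E(a')\subseteq A$. Proposition 1(a) shows that $Z_0\ne\emptyset$, so $a'\ne0$. Proposition 1(b) then gives (8).

Distances cannot exceed $n$. So after the first $\lceil\log_2n\rceil+1$ phases, any two times of the same type have distance less than $e_0$. There are at most $2(nk)^{e_0}$ such times, and the earlier phases are short. ∎

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for two groups, all $k$ and $d$, and all $\delta\in(0,1/2]$. With probability at least $1-\delta$, every run of Fair-Lloyd stops within $(nd/\sigma\delta)^c$ iterations.*

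*Proof.* An $\varepsilon$-window of length $L$ consists of $N^{O(1)}\sqrt L$ removed times and calm intervals. By Lemma 8, $L\le N^{O(1)}\sqrt L$, so $L\le N^{O(1)}$.

By Lemma 6, cutting the run and removing the at most $k$ deletion times leaves $N^{O(1)}T^{3/4}$ windows and removed times. Hence $T\le N^{O(1)}T^{3/4}$, and $T\le N^{O(1)}$. ∎

## 3 Extension to $m>2$ Groups

With more groups, the multipliers can lie at several very different scales. We fix the assignments of the groups one at a time.

**Theorem 2.** *For every $m$ there is a constant $c_m$ such that, with probability at least $1-\delta$, every stretch of consecutive mixed partitions in every run has length at most $(nd/\sigma\delta)^{c_m}$.*

*Proof.* Fix $R\subseteq[m]$, an assignment of the groups in $R$, and an interval of $L$ times in the stretch. Let $S$ be the set of its times at which $\pi_t$ extends this assignment. We show by downward induction on $|R|$ that

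$$|S|\le N^{O(1)}L^{1-2^{|R|-m}}.$$

For $R=[m]$ we have $|S|\le1$. The case $R=\emptyset$ proves the theorem.

Let $R\ne[m]$. With $\Lambda$ again exceeding the hidden factors, put $\xi_0=1/mn$, $\xi_{l+1}=\varphi(\xi_l)/\Lambda^2$ and $\varepsilon=\xi_m$. Apply Lemma 5 with $\Phi'=\Phi''=\Phi^R$, where $\Phi^\emptyset=0$. Also remove the deletion times and any time with $\Phi_t=\Phi^R$.

Let $s_t=\sum_{j\notin R}\gamma_j^t$. For the remaining $t\in S$ we have $H(\Phi_t)\lesssim s_t^2$, by Lemma 2, or trivially if $R=\emptyset$. All clusters have $W_i\ge1/n$. So by (2), each remaining interval $J$ is an $\varepsilon'$-window with $\varepsilon'\lesssim\varepsilon s_t$ for all $t\in S\cap J$.

Put $\bar w_j^t=w_j^t/s_t$, and view $g^j=(g_i^j)_i$ as one vector. Dividing (4) by $s_t$ gives

$$\Big\|y_t+\sum_{j\notin R}\bar w_j^tg^j(\pi_t)\Big\|\lesssim\varepsilon,\qquad\text{where } y_t=\sum_{j\in R}\bar w_j^tg^j(\pi_t).$$

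For $j\notin R$ we have $\bar w_j^t\le1$, so $\|y_t\|\lesssim1$. For $j\in R$, the vector $g^j(\pi_t)$ is the same for all $t\in S\cap J$. The pairs $\big(y_t,(\bar w_j^t)_{j\notin R}\big)$ therefore lie in a ball of radius $\lesssim1$ in a space of dimension at most $m$. Divide $S\cap J$ into $N^{O(1)}$ classes on which these pairs have diameter at most $\varepsilon$.

Fix a time $u$ in a class. Some $j^*\notin R$ has $\bar w^u_{j^*}\ge\xi_0$. Hence for some $l<m$, no $\bar w_j^u$ with $j\notin R$ lies in $[\xi_{l+1},\xi_l)$. For $t$ in the class, consider

$$a=\sum_{j\notin R:\ \bar w_j^u\ge\xi_l}\bar w_j^u\big([\pi_t]_j-[\pi_u]_j\big).$$

This is zero, or a relation of resolution $\xi_l$ with residuals $\lesssim\xi_{l+1}$. By Proposition 1(a), $|a|<e_0$. So group $j^*$ has at most $(nk)^{e_0}$ assignments within the class.

The induction hypothesis now gives $|S\cap J|\le N^{O(1)}|J|^{1-\beta}$, where $\beta=2^{|R|+1-m}$. There are $N^{O(1)}\sqrt L$ intervals and removed times. By concavity, $|S|\le N^{O(1)}L^{1-\beta/2}$. ∎

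The condition on the partitions can be removed by a standard regularization from multi-criteria optimization [15]. For $0<\eta<1/m$, replace $\max_jf_j$ by

$$(1-m\eta)\max_jf_j+\eta\sum_jf_j.$$

This lies between $(1-m\eta)\max_jf_j$ and $\max_jf_j$.

**Corollary 1.** *For fixed $m$, with probability at least $1-\delta$, every run of Fair-Lloyd on the regularized objective stops within $(nd/\sigma\delta\eta)^{O(1)}$ iterations.*

*Proof.* The objective is the maximum of $\sum_j\gamma_jf_j$ over multipliers with all $\gamma_j\ge\eta$. So (1) and (2) hold with such multipliers, and Lemma 1 is unchanged. Take $N\ge1/\eta$. Then $W_i\ge\eta/n$, and (2) bounds the total movement by $\lesssim\sqrt T$. The first paragraph of the proof of Lemma 7, with $\eta$ in place of $\eta_2$, applies to all times. It bounds the length of every window by $N^{O(1)}$. Thus $T\le N^{O(1)}\sqrt T$. ∎

## 4 An Exponential Lower Bound for Many Groups

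We first build a threshold network that takes exponentially long to settle. We then make Fair-Lloyd simulate it. The equal-cost constraints create the exponentially small weights that the network needs, and they do so with coordinates of bounded precision.

### 4.1 A Threshold Network

The nodes are $v=9\ell+i$, written $(\ell,i)$, with *level* $\ell(v)=\ell\in\{0,\dots,L-1\}$ and $i\in[9]$. Put $\omega_v=400^{-v}$ and $q=400^{-9}$. There are three kinds of edges $e=\{u,v\}$ with $u<v$.

| Edge | $u$ | $v$ | Weight $J_e$ |
|---|---|---|---|
| path | $(\ell,i-1)$, $2\le i\le9$ | $(\ell,i)$ | $\omega_v$ |
| drive | $(\ell,i)$, $i=1,3,5,7$ | $(\ell+1,1)$ | $\omega_v$ with signs $+,-,+,-$ |
| reply | $(\ell,i)$, $i=2,4,6,8$ | $(\ell+1,9)$ | $\omega_v/400$ with signs $+,-,+,-$ |

The smaller endpoint of a reply edge is a *gate*. Let $y_{eu}=\sqrt{20|J_e|}$ and $y_{ev}=\operatorname{sign}(J_e)\sqrt{|J_e|/20}$. For a state $s\in\{0,1\}^{9L}$, define

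$$F_v(s)=\sum_{e\ni v}y_{ev}\sum_{u\in e}y_{eu}s_u.$$

All nodes are updated simultaneously, and $v$ is on in the next state exactly when $F_v(s)>\theta_v$. Node $1$ has $\theta_1=-\omega_1/2$. A gate with reply edge $e$ has $\theta_v=\omega_v+J_e/2$. Every other node has $\theta_v=\omega_v/2$.

**Lemma 9.** *For all $s$ and $v$, $|F_v(s)-\theta_v|=\Theta(q^{\ell(v)})$. Started from $s=0$, the state changes in each of the first $2^L$ steps.*

*Proof.* Let $I_v$ be the signed sum of $s_u$ over path and drive edges from smaller nodes $u$. There are at most four such edges. There are at most four other edges at $v$, each with $|J_e|\le\omega_v/400$. Every edge contributes at most $\omega_v/20$ to the coefficient of $s_v$. Hence $F_v/\omega_v-I_v\in[-0.01,0.41]$.

So node $1$ always turns on, and any other non-gate is on next exactly when $I_v\ge1$. A gate turns off if its predecessor is off. If its predecessor is on, then

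$$F_v-\theta_v=d_vs_v+\frac{\omega_v}{400}s_{v+1}+J_e\Big(s_{(\ell+1,9)}-\frac12\Big),$$

with $d_v\ge\omega_v/20$ and $|J_e|=400^{-19}q^\ell$. The gate is then on next if it or its successor is on. Otherwise, gates $2$ and $6$ wait for $(\ell+1,9)$ to be on, and gates $4$ and $8$ wait for it to be off. These cases also prove the first statement.

Let machine $\ell$ consist of the levels $\ell,\dots,L-1$. Its input is on when $I_{(\ell,1)}\ge1$, and always when $\ell=0$. Its output is node $(\ell,9)$. It is *idle* if all its nodes are off, and *done* if exactly level $\ell$ is on. We prove three statements by downward induction on $\ell$.

1. An idle machine with input off stays idle. A done machine with input on stays done.
2. A done machine with input held off becomes idle, and its output turns off last.
3. An idle machine with input held on becomes done after $T_\ell\ge2^{L-\ell}$ steps, and its output stays off until then.

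The last level is a path of nine non-gates, for which all three are clear. For other levels, the first statement follows from the update rules.

For the second, the nodes of level $\ell$ turn off in the order $1,\dots,9$. The sum $s_1-s_3+s_5-s_7$ on this level stays in $\{0,-1\}$, so the next machine stays idle.

For the third, the nodes turn on in order. Node $1$ starts the next machine, and gate $2$ waits until it is done. Node $3$ switches its input off, and gate $4$ waits until it is idle. Nodes $5$ to $8$ repeat this, and then node $9$ turns on. Hence $T_\ell\ge2T_{\ell+1}$. ∎

### 4.2 Simulating the Network on a Line

There are groups $P_\ell$ and $Q_\ell$ for each level, and $G_v$ for each node, so $m=11L$. They form a tree rooted at $P_0$. Let $\varepsilon$ be a small absolute constant. Each non-root group $g$ has a parent and an arm length $r_g$.

| Group $g$ | Parent | $r_g$ |
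|---|---|---|
| $P_{\ell+1}$ | $P_\ell$ | $q$ |
| $Q_\ell$ | $P_\ell$ | $\varepsilon^2$ |
| $G_v$ | $Q_{\ell(v)}$ | $3\varepsilon$ |

The points are arranged in gadgets, whose local origins are spaced $100$ apart.

- **Lever**, for each non-root $g$: a point of the parent at $-r_g$ and a point of $g$ at $1$. If $g=G_v$, add a *switch* point of $G_v$ at $2$ and a *sink* point of $P_{\ell(v)}$ at $4$.
- **Wire**, for each edge $e$, with $\ell(e)$ the level of its smaller endpoint: a point of $Q_{\ell(e)}$ at $0$, and for each $v\in e$ a point of $G_v$ at $\sqrt\varepsilon\,y_{ev}q^{\ell(e)/2-\ell(v)}=O(\sqrt\varepsilon)$.
- **Ballast**, for each $g$: two points of $g$ at $\pm b_g$, where $b_g\le13$ is chosen below.

Each group has at most $30$ points. A state $s$ defines a partition $\pi(s)$. Each gadget is one cluster, except that each sink starts a cluster of its own. The switch of $v$ joins its sink if $s_v=1$, and stays with its lever otherwise.

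**Lemma 10.** *The constant $\varepsilon$ and the ballasts can be chosen so that the following holds after any perturbation of each point by at most $\varepsilon^3$. For every $s$, the fair centers of $\pi(s)$ are unique and have positive multipliers. They induce, without ties, the partition $\pi(s')$, where $s'$ is the next state of the network.*

*Proof.* Let $M$ be a large constant, and let $\varepsilon$ be small in terms of $M$. Constants in $O(\cdot)$ are absolute. Our variables are the positions $z_g$ of the lever centers. They range over the box with $|z_g|\le M\varepsilon^2$ for $g=G_v$, and $|z_g|\le M^2\varepsilon^3$ for the other groups.

Give the root weight $1$. Going down the tree, choose $w_g$ so that the weighted mean of the lever cluster of $g$ is $z_g$. These weights are positive. Up to factors $1+O(M^2\varepsilon)$,

$$\frac{w_{P_{\ell+1}}}{w_{P_\ell}}=q,\qquad\frac{w_{Q_\ell}}{w_{P_\ell}}=\varepsilon^2,\qquad\frac{w_{G_v}}{w_{Q_{\ell(v)}}}=\varepsilon(1+2s_v).$$

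Put every other center at the weighted mean of its cluster. A sink center is at $4+O(\varepsilon^3)$. The center of wire $e$ is at

$$\varepsilon^{3/2}q^{-\ell(e)/2}\sum_{u\in e}(1+2s_u)y_{eu}+O(M^2\varepsilon^{5/2}).$$

Each estimate uses a bounded number of adjacent weight ratios, so errors do not accumulate with $L$.

We now add up the squared distances of each group.

- For $g=G_v$, the lever point and the switch cost $5-(6-4s_v)z_g+O(\varepsilon^3)$. The wire points cost a constant minus $4\varepsilon^2q^{-\ell(v)}F_v(s)$, up to $O(M^2\varepsilon^3)$.
- For $g=Q_\ell$, its own lever costs $1-2z_g+O(\varepsilon^3)$. Its nine child levers cost $81\varepsilon^2+O(M\varepsilon^3)$, and its wire points cost $O(\varepsilon^3)$.
- For $g=P_\ell$, its own lever costs $1-2z_g+O(\varepsilon^3)$. The lever of $P_{\ell+1}$ costs $q^2+2qz_{P_{\ell+1}}+O(\varepsilon^3)$. Its sinks and its point in the lever of $Q_\ell$ cost $O(\varepsilon^3)$.

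The ballast adds $2b_g^2+O(\varepsilon^3)$. Choose $b_g$, independently of $s$, $z$ and the perturbation, so that the total cost of $g$ minus $10|g|$ equals

$$\begin{aligned}
&-(6-4s_v)z_g-4\varepsilon^2q^{-\ell(v)}\big(F_v(s)-\theta_v\big)+O(M^2\varepsilon^3)&&\text{for } g=G_v,\\
&-2z_g+O(M\varepsilon^3)&&\text{for } g=Q_\ell,\\
&-2z_g+2qz_{P_{\ell+1}}+O(\varepsilon^3)&&\text{for } g=P_\ell.
\end{aligned}$$

Terms for levers that do not exist are omitted. The root's average cost is thus within $2qM^2\varepsilon^3+O(\varepsilon^3)$ of $10$.

For non-root $g$, let $\psi_g(z)$ be the total cost of $g$ minus $|g|$ times the root's average cost. We have $|g|\le30$, $62q<1$, and $q^{-\ell(v)}|F_v-\theta_v|=O(1)$. So $\psi_g$ is negative on the face of the box where $z_g$ is largest, and positive on the opposite face.

The Poincaré–Miranda theorem says that a continuous map on a box with this sign property has a zero. At that zero, all groups have the same average cost and all centers are weighted means. After normalizing the weights, Fact 1 shows that these centers are fair. They are unique because all weights are positive.

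At this zero, the lever of $G_v$ satisfies

$$(6-4s_v)z_{G_v}=-4\varepsilon^2q^{-\ell(v)}\big(F_v(s)-\theta_v\big)+O(M^2\varepsilon^3).$$

By Lemma 9, the main term has magnitude $\Omega(\varepsilon^2)$. The switch is at distance $2-z_{G_v}+O(\varepsilon^3)$ from the lever center, and $2+O(\varepsilon^3)$ from the sink center. So it joins the sink exactly when $F_v(s)>\theta_v$. Every other point stays in its cluster by a constant margin. ∎

**Theorem 3.** *There is a constant $c>0$ such that for every $L$ there is an instance in $[0,1]$, with $m=11L$ groups, $n\le30m$ points and fixed initial centers, that has the following property. However each point is moved by at most $c/n$, Fair-Lloyd takes at least $2^L$ iterations. In particular, this happens with probability $1-o(1)$ under Gaussian noise with $\sigma\le1/(n\log n)$.*

*Proof.* Start the lever centers at $1/2$, the sink centers at $4$, and the other centers at $0$. The first partition is $\pi(0)$. By Lemma 10, the run follows the network, and by Lemma 9 the state changes at least $2^L$ times.

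In each change, some switch strictly lowers the cost of a group with positive multiplier. So the objective strictly decreases, and the run continues. The instance has length $O(n)$, and scaling it into $[0,1]$ turns $\varepsilon^3$ into $c/n$. The last statement follows from the Gaussian tail bound. ∎

The instance can be padded with one more group, placed at a single distant location with its own center. The smoothed complexity is therefore superpolynomial as soon as $m/\log n\to\infty$.

## 5 Discussion

For two groups, Fair-Lloyd shares the polynomial smoothed running time of Lloyd's algorithm, in line with the experiments of [6]. For many groups it does not, even on the line, where Lloyd's algorithm is smoothed polynomial [11]. The difference comes from the equal-cost constraints, which can create exponentially unequal weights that survive noise.

Our upper bounds hold with high probability, as in the definition of smoothed polynomial time in [4]. We do not bound the expectation, and our exponents are very large. Two cases remain open. The first is the unregularized algorithm for fixed $m\ge3$ when some clusters miss some groups. The second is a run that is continued after the objective stops decreasing, until the partition is stable. In both, some centers are effectively frozen while others move, and the frozen centers need not be determined by the moving points.
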